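# Tight Inapproximability of Manipulating Structural Graph Clustering

Claude

*Autonomous unpublished manuscript*

***Abstract*—The maximum ϵ-neighborhood problem (MN) asks for at most $k$ new edges that make the ϵ-neighborhood of a target vertex in structural graph clustering (SCAN) as large as possible. Li et al. introduced MN and showed that it is NP-hard to approximate beyond the ratio $1-1/e$. We replace this constant by an essentially optimal bound. On the theoretical side, fix a rational $\epsilon\in(0,1)$ and any $\delta\in(0,1)$. On $n$-vertex graphs, it is NP-hard to approximate the ϵ-neighborhood size within a factor $n^{1-\delta}$, whereas the factor $n$ is trivial. For the increase in that size, it is NP-hard even to distinguish an optimum of $0$ from an optimum of at least $n^{1-\delta}$. The size bound persists when the algorithm may lower the similarity threshold by $n^{-\delta}$, and it extends to the dual problem of making the target a core. On the algorithmic side, we show that any constant relaxation removes the hardness. For fixed $0<\eta<\epsilon\le1$, a deterministic polynomial-time algorithm inserts at most $k$ edges and obtains an $(\epsilon-\eta)$-neighborhood at least as large as the optimal ϵ-neighborhood.**

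***Index Terms*—Structural graph clustering, Manipulation, Hardness of approximation, Bicriteria algorithm**

## I. Introduction

Many networks are built from links that their own users create. A clustering algorithm that runs on such a network is therefore exposed to edges inserted in order to change its output. This paper studies how hard it is to choose those edges when the algorithm is structural graph clustering (SCAN) [1].

### A. Structural Graph Clustering

SCAN compares adjacent vertices by the cosine similarity of their closed neighborhoods. The **ϵ-neighborhood** of a vertex consists of the vertex itself and its neighbors of similarity at least ϵ. A vertex whose ϵ-neighborhood has at least $\mu$ members is a **core**, and clusters are grown from cores. Enlarging an ϵ-neighborhood can thus change the role that SCAN assigns to a vertex.

### B. Motivations

Li, Gao, Wen, Zhou, Ke, and Qin [2] formalized this attack as the **maximum ϵ-neighborhood problem** (MN). Their main hardness results are that MN is NP-hard and that no polynomial-time algorithm achieves a ratio above $1-1/e$ unless P = NP. We know of no stronger published bound.

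Three questions remain. First, their bound leaves room for a constant-factor approximation. Second, their reduction uses a threshold that tends to zero as the instance grows, while SCAN is run with constants such as $\epsilon=0.6$. Third, it is unclear whether the difficulty survives a larger budget or a slightly lower threshold.

### C. Contributions

**Theoretical Results.** For every fixed rational $\epsilon\in(0,1)$, we construct instances in which either $k$ edges enlarge the ϵ-neighborhood by $n^{1-\delta}$, or $k$ edges cannot enlarge it at all. In the second case, even $\beta k$ edges leave at most $\beta n^\delta$ vertices of similarity at least $\epsilon-n^{-\delta}$, for every $\beta\ge1$. Telling the two cases apart is NP-hard (Theorem 1).

**Algorithmic Results.** The relaxation $n^{-\delta}$ cannot be replaced by a constant unless P = NP. If the threshold may drop by a fixed $\eta>0$, the optimum can be matched in polynomial time without exceeding the budget (Theorem 2). The exponent of the running time depends heavily on ϵ and η, so this is a complexity result and not a practical method.

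The results are as follows, with lower bounds assuming P ≠ NP.

- *Optimal inapproximability of* MN (Section III). For fixed rational $\epsilon\in(0,1)$, the size has no $n^{1-\delta}$-approximation, and the improvement has no finite approximation factor.
- *A relaxed algorithm with no loss* (Sections IV-A to IV-D). Lowering ϵ by any constant suffices to match the optimum.
- *The dual problem* (Sections III-C and IV-E). For fixed rational $\epsilon\in(0,1)$, the least number of edges that make the target a core has an $O(\mu)$-approximation, and hence an $O(n)$-approximation. It has no $n^{1-\delta}$-approximation.
- *The endpoint* $\epsilon=1$ (Section IV-E). Here the size has an $O(\sqrt n)$-approximation, so the restriction $\epsilon<1$ is necessary.

### D. Related Work

**Clustering Manipulation.** The closest work is [2], which also gives a greedy heuristic and introduces the dual problem. Its reduction from maximum coverage encodes a choice by the new neighbors of the target, and ours does the same. Dey and Medya [3] study the parameterized complexity of lowering local similarities by deleting edges.

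**Hardness of Approximation.** We start from the clique hardness of Håstad [4], derandomized by Zuckerman [5], and use the standard graph product [6]. Encoding cliques or independent sets by linear inequalities is familiar from the maximum feasible subsystem problem [7]. For that problem on interval matrices, Elbassioni et al. [8] separate exact from slightly relaxed constraints. Our main task is to realize such inequalities through cosine similarity in an unweighted graph, against arbitrary insertions. For this we use the usual pairwise independent affine hash functions.

**Dense Approximation Schemes.** Our relaxed algorithm guesses neighbor counts, in the spirit of Arora, Karger, and Karpinski [9]. It uses the energy argument behind weak regularity [10], [11]. The input need not be dense, because every vertex similar to the target has degree comparable to that of the target.

## II. Preliminary

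Section II-A fixes the notation for SCAN, and Section II-B states the problems.

### A. Structural Graph Clustering

Let $G(V,E)$ be a simple undirected graph with $n$ vertices. We write $N_G(u)$ for the neighbors of $u$, and put $N_G[u]=N_G(u)\cup\{u\}$. Following [2], let $d_G[u]=|N_G[u]|$ and $d_G[u,v]=|N_G[u]\cap N_G[v]|$. The subscript is omitted for the input graph.

**Definition 1** (Similarity)**.** The similarity of $u$ and $v$ is
$$\sigma_G(u,v)=\frac{d_G[u,v]}{\sqrt{d_G[u]\,d_G[v]}}.$$

**Definition 2** (ϵ-Neighborhood and Core)**.** Let $N_G^\epsilon[u]=\{v\in N_G[u]:\sigma_G(u,v)\ge\epsilon\}$. The vertex $u$ is a core if $|N_G^\epsilon[u]|\ge\mu$.

### B. Problem Formulation

For a set $\overline E$ of non-edges, let $G'$ be the graph $(V,E\cup\overline E)$. The MN problem is the following.

- **Input**: graph $G$, threshold ϵ, budget $k$, and target $t$;
- **Output**: a set $\overline E$ of at most $k$ non-edges that maximizes $|N^\epsilon_{G'}[t]|$.

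We call $|N^\epsilon_{G'}[t]|$ the **size** and denote its maximum by OPT. The **improvement** is $\Delta[t]=|N^\epsilon_{G'}[t]|-|N^\epsilon_G[t]|$. In the **dual problem**, $\mu\le n$ is given instead of $k$, and we minimize $|\overline E|$ subject to $|N^\epsilon_{G'}[t]|\ge\mu$.

**Remark.** Size and improvement have the same optimal solutions but different approximation factors, so we treat both. We write factors as numbers at least 1. Since $t\in N^\epsilon_G[t]$, inserting nothing is an $n$-approximation for the size.

## III. Theoretical Results

Section III-A states the main theorem and gives the reduction. Section III-B proves it correct, and Section III-C derives the approximation bounds.

### A. Gap Hardness

**Theorem 1.** *Fix a rational $\epsilon\in(0,1)$ and $\delta\in(0,1)$. It is NP-hard to distinguish the following two kinds of* MN *instances, even when $G-t$ is bipartite.*

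- **Yes:** *some set of at most $k$ edges gives $\Delta[t]\ge n^{1-\delta}$.*
- **No:** *both of the following hold.*
  - *(a) For every $\beta\ge1$, every set of at most $\beta k$ edges gives $|N_{G'}^{\epsilon-n^{-\delta}}[t]|\le\beta n^\delta$.*
  - *(b) Every set of at most $k$ edges gives $\Delta[t]\le0$.*

Put $\alpha=\epsilon^2$, and fix an even integer $r\ge6$ with $\delta(r+5)>7$. We reduce from the following problem, which is NP-hard for every fixed $r$ by the gap form of Zuckerman's theorem [5].

- **Input**: a graph $H$ on $[m]$ whose clique number satisfies $\omega(H)\ge m^{1-1/r}$ or $\omega(H)\le m^{1/r}$;
- **Output**: which of the two cases holds.

We may assume that $m$ is large. Hidden constants in this section depend only on ϵ and $r$.

**Linear constraints.** Let $C=[m]^r$, and call its members *candidates*. Write $w\nsim u$ if $w$ and $u$ are distinct and non-adjacent in $H$. For $v=(v_1,\dots,v_r)\in C$ and $x\in[0,1]^m$, define
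$$\lambda_v(x)=\sum_{i=1}^r\Big(1-x_{v_i}+\sum_{w\nsim v_i}x_w\Big)=r-\sum_{w=1}^m c_{v,w}x_w ,$$
where $c_{v,w}=|\{i:v_i=w\}|-|\{i:v_i\nsim w\}|\in[-r,r]$.

**Lemma 1.** *If $K$ is a clique of $H$, then $\lambda_v(\mathbf 1_K)=0$ for all $v\in K^r$. For every $x\in[0,1]^m$, at most $\omega(H)^r$ candidates satisfy $\lambda_v(x)<1/2$.*

*Proof.* The first claim is immediate. For the second, let $K_x$ consist of the vertices $u$ such that $x_u>1/2$ and $x_w<1/2$ for all $w\nsim u$. This set is a clique. The terms $1-x_{v_i}$ and $x_w$ in $\lambda_v(x)$ are nonnegative, so $\lambda_v(x)<1/2$ implies $v\in K_x^r$. □

**Selectors.** Choose a prime $q\in[m^2,2m^2]$ and an injection $\phi:C\to\mathbb F_q^{r/2}$. Put
$$B=q^{r/2+1}=\Theta(m^{r+2}),\qquad \Gamma=\alpha B/r .$$
For each $w\in[m]$, create a block $X_w=\{w\}\times\mathbb F_q^{r/2}\times\mathbb F_q$, which has size $B$. Create one more block $X_0$ of size $\lceil 3/(1-\alpha)\rceil mB$. The members of $X=X_0\cup\dots\cup X_m$ are the *selectors*. The budget is
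$$k=|X|=|X_0|+mB=\Theta(mB).$$

Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$. For $v\in C$, define
$$h_{v,w}=\Big\lfloor\frac{\alpha q}{2}\Big(1+\frac{c_{v,w}}r\Big)\Big\rfloor\in\{0,\dots,q\},$$
$$A_v=X_0\cup\{(w,z,b):(b+\langle z,\phi(v)\rangle)\bmod q<h_{v,w}\},$$
$$\tau_v=\big\lfloor(2-\alpha)|X_0|+(r-\tfrac18)\Gamma\big\rfloor .$$
Thus $A_v$ contains exactly a fraction $h_{v,w}/q$ of $X_w$.

**The graph.** Let $D$ be the least integer such that $D\ge m^3B$ and $\alpha D$ is an integer. The graph $G$ has five components:

- the target $t$;
- the selectors $X$;
- the candidates $C$;
- a set $R$ of $m^3$ *guards*, with $A_v=\emptyset$ and $\tau_v=0$ for $v\in R$;
- a *pool* $P$ of $D-1-m^r-m^3$ vertices.

Join $t$ to all of $C\cup R\cup P$. Join each $v\in C\cup R$ to all of $A_v$ and to the first $\alpha D+|A_v|-\tau_v-2$ pool vertices. This is possible because that number is $(\alpha+o(1))D$, while $|P|=(1-o(1))D$ and $\alpha<1$. There are no other edges.

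The construction takes polynomial time, $G-t$ is bipartite, and $n=D+k=\Theta(m^{r+5})$. For $v\in C\cup R$,
$$d[t]=D,\qquad d[t,v]=\alpha D+|A_v|-\tau_v,\qquad d[v]=d[t,v]+|A_v|.\tag{1}$$

### B. Correctness of the Reduction

Consider any set $\overline E$ of inserted edges. Let $S$ be the set of new neighbors of $t$. Then $S\subseteq X$, since $t$ is already adjacent to every other vertex. For $u\ne t$, let $f(u)$ be the number of inserted edges at $u$. Define the *score* of $v\in C\cup R$ by
$$g_v(S)=2|S\cap A_v|-\alpha|S|-\tau_v .$$
The next lemma shows that similarity is governed by this linear quantity.

**Lemma 2.** *If $v\in C\cup R$ and $f(v)\le k$, then*
$$\alpha D\ln\frac{\sigma_{G'}(t,v)^2}{\alpha}\le g_v(S)+f(v)+O(B/m),$$
*with equality up to $O(B/m)$ when $f(v)=0$. If $u\in P\cup X$ and $f(u)\le k$, then $\sigma_{G'}(t,u)=o(1)$.*

*Proof.* Write $a=|S\cap A_v|$, $z=|A_v|-\tau_v$, and $f=f(v)$. A new common neighbor of $t$ and $v$ either lies in $S\cap A_v$ or is a new neighbor of $v$. By (1),
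$$\frac{\sigma_{G'}(t,v)^2}{\alpha}\le\frac{\big(1+\frac{z+a+f}{\alpha D}\big)^2}{\big(1+\frac{|S|}{D}\big)\big(1+\frac{z+|A_v|+f}{\alpha D}\big)},$$
with equality if $f=0$. Each of the three small fractions is $O(k/D)=o(1)$. Take logarithms and multiply by $\alpha D$. The linear terms add up to
$$2(z+a+f)-\alpha|S|-(z+|A_v|+f)=g_v(S)+f,$$
and the remainder is $O(k^2/D)=O(B/m)$.

For $u\in P\cup X$, we have $d_{G'}[u]\le m^r+m^3+2+k=o(D)$. Hence $\sigma_{G'}(t,u)\le\sqrt{d_{G'}[u]/D}=o(1)$. □

Call $u\in N_{G'}(t)$ *close* if $\sigma_{G'}(t,u)\ge\epsilon-m^{-4}$. Since $Dm^{-4}=O(B/m)$, every close $v\in C\cup R$ with $f(v)\le k$ satisfies
$$g_v(S)+f(v)\ge-O(B/m).\tag{2}$$

In $G$ itself, guards have similarity exactly ϵ by (1). Candidates have score $-\Theta(mB)$, so they violate (2). Pool vertices have similarity $o(1)$. Therefore
$$N^\epsilon_G[t]=\{t\}\cup R.\tag{3}$$

We now compare scores with the linear constraints. The set $S$ may favor particular candidates by choosing selectors unevenly inside a block, and we need to show that it can favor only a few.

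**Lemma 3.** *Let $S\subseteq X$ and $x_w=|S\cap X_w|/B$ for $w\in[m]$. There are numbers $\nu_v$, $v\in C$, such that*
$$g_v(S)=\frac\Gamma8-\Gamma\lambda_v(x)-(2-\alpha)|X_0\setminus S|+2\nu_v\pm O(B/m).$$
*If $S$ is a union of blocks, all $\nu_v$ are zero. For every $S$, only $O(m^2)$ candidates have $\nu_v>\Gamma/16$.*

*Proof.* Define $e_v\in\mathbb R^X$ to be $0$ on $X_0$ and $\mathbf 1_{A_v}-h_{v,w}/q$ on $X_w$, for $w\in[m]$. Put $\nu_v=\langle e_v,\mathbf 1_S\rangle$. Then
$$2|S\cap A_v|-\alpha|S|=(2-\alpha)|S\cap X_0|+\sum_{w=1}^m\Big(\frac{2h_{v,w}}q-\alpha\Big)Bx_w+2\nu_v.$$
The coefficient $2h_{v,w}/q-\alpha$ is within $2/q$ of $\alpha c_{v,w}/r$. The sum over $w$ is therefore within $2mB/q=O(B/m)$ of $\Gamma(r-\lambda_v(x))$. Subtracting $\tau_v$ gives the formula. Each $e_v$ sums to zero on every block, which gives the second claim.

For $v\ne v'$, the linear map
$$(z,b)\mapsto\big(b+\langle z,\phi(v)\rangle,\ b+\langle z,\phi(v')\rangle\big)$$
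is onto $\mathbb F_q^2$. So a uniform element of $X_w$ belongs to $A_v$ and to $A_{v'}$ independently, and $\langle e_v,e_{v'}\rangle=0$. Also $\|e_v\|^2\le mB$. Bessel's inequality gives
$$\sum_{v\in C}\nu_v^2\le mB\,|S\setminus X_0|\le(mB)^2.$$
At most $(16mB/\Gamma)^2=O(m^2)$ of the numbers $\nu_v$ can thus exceed $\Gamma/16$. □

*Proof of Theorem 1.* By the choice of $r$, for large $m$ we have $n^\delta\ge m^7$ and $n^{1-\delta}\le m^{r-2}$.

*Large clique ⇒ Yes.* Let $K$ be a clique with $|K|\ge m^{1-1/r}$. Join $t$ to $S=X_0\cup\bigcup_{w\in K}X_w$, which takes at most $k$ edges. By Lemmas 1 and 3, every $v\in K^r$ has score $\Gamma/8\pm O(B/m)$. Since $f(v)=0$, Lemma 2 gives $\sigma_{G'}(t,v)>\epsilon$. By (3),
$$\Delta[t]\ge m^{r-1}-m^3\ge n^{1-\delta}.$$

*Small clique ⇒ No (a).* Suppose that $\omega(H)\le m^{1/r}$ and $|\overline E|\le\beta k$. Call $u\ne t$ *heavy* if $f(u)>\Gamma/8$. There are at most $16\beta k/\Gamma=O(\beta m)$ heavy vertices. By Lemma 2, a vertex of $P\cup X$ that is not heavy is not close.

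Let $v$ be a close candidate that is not heavy and has $\nu_v\le\Gamma/16$. By (2) and Lemma 3,
$$-O(B/m)\le\frac\Gamma8-\Gamma\lambda_v(x)+\frac\Gamma8+\frac\Gamma8 .$$
Hence $\lambda_v(x)<1/2$. By Lemma 1 there are at most $m$ such candidates, and by Lemma 3 only $O(m^2)$ candidates have $\nu_v>\Gamma/16$. We conclude that
$$\text{at most }O(m^2)\text{ close vertices are neither heavy nor guards.}\tag{4}$$
Since $n^{-\delta}\le m^{-4}$, it follows that
$$|N_{G'}^{\epsilon-n^{-\delta}}[t]|\le1+m^3+O(m^2)+O(\beta m)\le\beta n^\delta .$$

*Small clique ⇒ No (b).* Now let $|\overline E|\le k$, so that $f(u)\le k$ for all $u\neq t$. No vertex of $P\cup X$ is close. If no candidate is close either, then $\Delta[t]\le0$ by (3).

Otherwise let $v$ be a close candidate. No inserted edge joins $v$ to $t$, so $f(v)\le k-|S|$. Also $g_v(S)\le(2-\alpha)|S|-\tau_v$ and $\tau_v\ge(2-\alpha)|X_0|$. By (2),
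$$(1-\alpha)|S|\ge\tau_v-k-O(B/m)\ge(1-\alpha)|X_0|-mB-O(B/m)\ge mB.$$
Every guard now has score $-\alpha|S|\le-\alpha mB$. By (2), a guard can be close only if it is heavy. Together with (4), this gives $|N^\epsilon_{G'}[t]|=O(m^2)$, which is less than $|N^\epsilon_G[t]|=1+m^3$. So $\Delta[t]<0$ in this case. □

### C. Inapproximability and Beyond

**Corollary 1.** *Fix a rational $\epsilon\in(0,1)$ and $\delta\in(0,1)$. Unless P = NP, no polynomial-time algorithm does any of the following:*

1. *approximates the improvement $\Delta[t]$ within any finite factor, even one that depends on the input;*
2. *approximates the size within a factor $n^{1-\delta}$;*
3. *outputs at most $\beta k$ edges with $|N_{G'}^{\epsilon-n^{-\delta}}[t]|\ge\mathrm{OPT}/\kappa$, where $\beta,\kappa\ge1$ and $\beta\kappa\le n^{1-\delta}$;*
4. *approximates the dual problem within a factor $n^{1-\delta}$.*

*Proof.* Apply Theorem 1 with $\delta/3$ in place of δ. An algorithm as in item 1 finds a positive improvement exactly on the Yes instances.

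On a Yes instance, an algorithm as in item 3 obtains more than $\beta n^{\delta/3}$ vertices of similarity at least $\epsilon-n^{-\delta}\ge\epsilon-n^{-\delta/3}$. Its output is then a checkable violation of (a), which cannot exist on a No instance. Item 2 follows by taking $\beta=1$.

For item 4, set $\mu=\lceil n^{1-\delta/3}\rceil$. The dual optimum is at most $k$ on Yes instances. By (a), it is at least $n^{1-2\delta/3}k$ on No instances. □

## IV. Algorithmic Results

Sections IV-A to IV-D develop the algorithm for a relaxed threshold. Section IV-E returns to the exact threshold. All proofs for this section are in the Appendix.

### A. Overview

Fix rationals $0<\eta<\epsilon\le1$. A solution consists of the final neighbor set $W$ of $t$ and some further edges. Only further edges inside $W$ are useful. Writing $D=|W|+1$, we split the task in two.

**Subproblem 1** (Neighborhood Selection)**.** List polynomially many sets, one of which resembles the unknown optimal $W$ vertex by vertex.

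**Subproblem 2** (Edge Completion)**.** Given $W'\supseteq N(t)$ and $U'\subseteq W'$, insert few edges inside $W'$ so that all of $U'$ reaches similarity $\epsilon-\eta$.

### B. Neighborhood Selection

Call a vertex $v$ *light* if $d[v]\le D/\epsilon^2$. Only light vertices can belong to the final ϵ-neighborhood. The next lemma reproduces their neighbor counts in any constant number of unknown classes.

**Lemma 4.** *Fix an integer $J$ and a rational $\gamma>0$. There are a constant $D_1$ and a deterministic polynomial-time algorithm that, given $G$, $t$, and $D\ge D_1$, lists $J$-tuples of disjoint subsets of $V\setminus\{t\}$ with the following property.*

*Let $W_1,\dots,W_J$ be disjoint sets whose union $W$ satisfies $N(t)\subseteq W\subseteq V\setminus\{t\}$ and $|W|=D-1$. Then some listed tuple equals $(\pi W_1,\dots,\pi W_J)$ for an injection $\pi:W\to V\setminus\{t\}$ such that $\pi(N(t))=N(t)$ and, for all light $v\in W$ and all $j$,*
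$$\big|d[\pi v]-d[v]\big|\le\gamma D,\qquad \big||N[\pi v]\cap\pi W_j|-|N[v]\cap W_j|\big|\le\gamma D .$$

### C. Edge Completion

Let $|W'|=D-1$, and join $t$ to all of $W'$. For $u\in W'$, put
$$a'(u)=|N[u]\cap W'|,\qquad o'(u)=|N[u]\setminus(W'\cup\{t\})|.$$
If $u$ receives $b$ new neighbors in $W'$, its similarity to $t$ becomes $\psi(1+a'(u)+b,\,o'(u))$, where
$$\psi(x,o)=\frac{x}{\sqrt{D(x+o)}} .$$
This function increases with $x$ and decreases with $o$. The *demand* $b(u)$ of $u\in U'$ is the least integer $b\ge0$ for which this similarity is at least $\epsilon-\eta$.

We discard $(W',U')$ if some $u\in U'$ has fewer than $b(u)$ non-neighbors in $W'$. Otherwise we compute two edge sets and keep the smaller.

- **C1.** For each $u\in U'$, take any $b(u)$ non-edges at $u$ inside $W'$.
- **C2.** Solve the linear program that assigns weights in $[0,1]$ to the non-edges inside $W'$, gives each $u\in U'$ weighted degree at least $b(u)$, and minimizes the total weight. Round a basic optimal solution up.

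The analysis of C2 transfers the edges of an optimal solution to $W'$. It relies on the fact that their degree sequence can be imitated using only a constant number of vertex classes.

**Lemma 5.** *Let $0<\xi<1$. Let $H$ be a graph on at most $D$ vertices, and let $F\subseteq E(H)$ have degrees $f(v)$. The vertices can be split into at most $32/\xi^3+2$ classes, and the edges of $H$ given weights $p\in[0,1]$ that depend only on the classes of their ends, so that the weighted degrees satisfy*
$$\sum_v|\deg_p(v)-f(v)|\le\xi D^2 .$$

### D. Overall Algorithm

Set
$$\rho=\epsilon\eta,\qquad \xi=\rho^3/64,\qquad J=2(\lceil32/\xi^3\rceil+2),\qquad \gamma=\xi/(J+1),$$
and let $D_0=\max\{D_1,16/\rho^3\}$.

**Algorithm 1: Relaxed MN**

**Input:** graph $G$, budget $k$, target $t$

**Output:** edges $\overline E$

1. For each $D$ with $d[t]\le D\le n$:
   - If $D<D_0$, try every $W'\supseteq N(t)$ of size $D-1$ in $V\setminus\{t\}$, with every set of non-edges inside $W'$.
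   - Otherwise, take each tuple from Lemma 4 whose union $W'$ contains $N(t)$ and has size $D-1$. For each union $U'$ of its classes, run edge completion on $(W',U')$.
2. Add to each trial the missing edges between $t$ and $W'$.
3. Among the empty set and the trials with at most $k$ edges, return one that maximizes $|N_{G'}^{\epsilon-\eta}[t]|$.

**Theorem 2.** *For fixed rationals $0<\eta<\epsilon\le1$, Algorithm 1 runs in deterministic polynomial time and returns at most $k$ edges with $|N^{\epsilon-\eta}_{G'}[t]|\ge\mathrm{OPT}$.*

Running it for $k=0,1,\dots$ also makes $t$ a core at threshold $\epsilon-\eta$, using no more edges than the dual optimum at threshold ϵ.

### E. Algorithms for the Exact Threshold

The first result below shows that item 4 of Corollary 1 has the best possible exponent. The second shows that item 2 does not extend to $\epsilon=1$.

**Theorem 3.** *For fixed rational $\epsilon\in(0,1)$, the dual problem has a polynomial-time $O(\mu)$-approximation.*

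**Theorem 4.** *For $\epsilon=1$, the size has a polynomial-time $O(\sqrt n)$-approximation.*

## V. Conclusion

For every fixed rational $\epsilon\in(0,1)$, the approximability of the size in MN and of the dual problem is now known up to a factor $n^{\delta}$, for every $\delta>0$. The improvement admits no finite factor unless P = NP. The size remains as hard when the threshold is lowered by $n^{-\delta}$, while lowering it by a constant allows the optimum to be matched. Relaxations between these two scales, and the exact approximability at $\epsilon=1$, remain open.

## Appendix

**Proof of Lemma 4.** Put $\theta=\gamma/4$. We describe a sequence of partitions that depends on $W_1,\dots,W_J$, and then show that it can be enumerated.

*Partitions.* Let $\mathcal P_0$ separate $\{t\}$, $N(t)$, and the rest of $V$. Let it also separate the light vertices from the others, and split the light vertices by $\lfloor d[v]/(\gamma D)\rfloor$.

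Given $\mathcal P_i$, let $x^i_j\in\mathbb R^V$ equal $|W_j\cap Q|/|Q|$ on each part $Q$. This is the orthogonal projection of $\mathbf 1_{W_j}$ onto the vectors that are constant on parts. Define the estimates
$$M^i_j(v)=\sum_{u\in N[v]}x^i_j(u)\in[0,D].$$
Choose a light vertex $v_i$ that maximizes $\max_j\big|M^i_j(v)-|N[v]\cap W_j|\big|$. Light vertices exist because $t$ is light. Obtain $\mathcal P_{i+1}$ by splitting every part according to membership in $N[v_i]$ and according to the vector $(\lfloor M^i_j(v)/(\theta D)\rfloor)_{j\le J}$.

By Pythagoras' theorem,
$$\sum_i\sum_j\|x_j^{i+1}-x_j^i\|^2\le\sum_j|W_j|\le D.$$
So some $i<\lceil(\epsilon\theta)^{-2}\rceil$ has $\sum_j\|x_j^{i+1}-x_j^i\|^2\le\epsilon^2\theta^2D$. Fix this $i$. By Cauchy–Schwarz, every light $v$ satisfies $|M_j^{i+1}(v)-M_j^i(v)|\le\theta D$.

The set $N[v_i]$ is a union of parts of $\mathcal P_{i+1}$, so $M^{i+1}_j(v_i)=|N[v_i]\cap W_j|$ for all $j$. By the choice of $v_i$, the estimate $M_j^i(v)$ therefore has error at most $\theta D$ for every light $v$.

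Let $u$ and $v$ be light vertices in the same part of $\mathcal P_{i+1}$. Then $|M^i_j(u)-M^i_j(v)|\le\theta D$, and combining the three bounds gives
$$\big|M^{i+1}_j(u)-|N[v]\cap W_j|\big|\le3\theta D.\tag{5}$$

The number of rounds and the number of parts are bounded by constants. The partitions are determined by $v_0,\dots,v_i$ and the counts $|W_j\cap Q|$ in each round. We enumerate these data, together with the counts for $\mathcal P_{i+1}$, in polynomial time, and discard inconsistent guesses.

*The injection.* Permute each part of $\mathcal P_{i+1}$ uniformly and independently, and call the resulting permutation π. It preserves $N(t)$, avoids $t$ on $W$, and changes the degree of a light vertex by at most $\gamma D$.

For fixed $u$ and $j$, the variable $Y=|N[u]\cap\pi W_j|$ has mean $M_j^{i+1}(u)$. It is a sum of independent hypergeometric variables with at most $D$ draws in total. Hoeffding's inequality, which also holds for sampling without replacement [12], gives
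$$\Pr[|Y-\mathbb EY|\ge z]\le2e^{-2z^2/D}.$$
Integrating yields $\mathbb E(Y-\mathbb EY)^4\le D^2$.

Conditioning on $\pi v=u$ can be realized by composing π with the transposition of $u$ and $\pi v$, which changes $Y$ by at most 1. The conditional fourth moment about $M_j^{i+1}(u)$ is thus at most $(\sqrt D+1)^4\le16D^2$. Hence
$$Z=\sum_{v\in W\text{ light}}\ \sum_j\big(|N[\pi v]\cap\pi W_j|-M_j^{i+1}(\pi v)\big)^4$$
satisfies $\mathbb EZ\le16JD^3$. This is at most $(\theta D)^4$ when $D\ge D_1:=16J/\theta^4$. If $Z\le(\theta D)^4$, then (5) with $u=\pi v$ bounds every error by $4\theta D=\gamma D$, as required.

To find such a π without knowing $W$, represent $W$ by $D-1$ slots, each carrying a part and an index $j$ as prescribed by the guessed counts. After expansion, $Z$ is a sum of polynomially many terms, each depending on the images of at most five slots. Its conditional expectations can therefore be computed in polynomial time. Assign the slots one at a time without increasing the conditional expectation, and list the resulting tuple. □

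**Proof of Lemma 5.** Let $L=4/\xi^2$, and let $p\in[0,1]^{E(H)}$ minimize
$$\Phi(p)=\sum_ep_e^2+\frac LD\sum_v(\deg_p(v)-f(v))^2 .$$
Since $\Phi(p)\le\Phi(\mathbf 1_F)\le D^2/2$, Cauchy–Schwarz gives
$$\sum_v|\deg_p(v)-f(v)|\le D^2/\sqrt{2L}\le\xi D^2/2 .$$

Put $y_v=(L/D)(f(v)-\deg_p(v))\in[-L,L]$. We have $\partial\Phi/\partial p_{uv}=2(p_{uv}-y_u-y_v)$. By optimality, $p_{uv}$ is $y_u+y_v$ clipped to $[0,1]$.

Round each $y_v$ down to a multiple of $\xi/4$, and redefine $p$ by the same clipping rule. The rounded values give at most $32/\xi^3+2$ classes. Each weight changes by at most $\xi/2$, so the degrees change by at most $\xi D^2/2$ in total. □

**Proof of Theorem 2.** The running time and the budget constraint are clear from Lemma 4 and the algorithm. It remains to find a trial of value at least OPT.

Take an optimal solution with resulting graph $G^*$. Put $W=N_{G^*}(t)$, $D=|W|+1$, and $U=N^\epsilon_{G^*}[t]\setminus\{t\}$. Let $F$ consist of the inserted edges that have both ends in $W$ and at least one end in $U$, and let $f$ be its degree function. With $s=|W\setminus N(t)|$, we have $s+|F|\le k$.

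For $v\in U$, put
$$a(v)=|N[v]\cap W|,\qquad o(v)=|N[v]\setminus(W\cup\{t\})|,\qquad x(v)=1+a(v)+f(v).$$
Then $d_{G^*}[t,v]=x(v)\le D$ and $d_{G^*}[v]\ge x(v)+o(v)$, so $\psi(x(v),o(v))\ge\epsilon$. It follows that
$$\epsilon^2D\le x(v)\le x(v)+o(v)\le D/\epsilon^2.\tag{6}$$
In particular, $v$ is light. Moreover, $F$ and the $s$ edges at $t$ already form an optimal solution. If $D<D_0$, the algorithm tries this solution. Assume from now on that $D\ge D_0$.

*The trial.* Let $H$ be the graph on $W$ formed by the non-edges of $G$ with an end in $U$. Apply Lemma 5 to $H$ and $F$, and split each class by membership in $U$. This gives weights $p$ and classes $W_1,\dots,W_J$, some possibly empty. Take π from Lemma 4, and consider the trial $W'=\pi W$, $U'=\pi U$.

This trial uses exactly $s$ edges at $t$, and $1+|U'|=\mathrm{OPT}$. It suffices to show that edge completion uses at most $|F|$ edges.

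*Demands.* Let $v\in U$. The outside degree $o(v)$ equals $d[v]-a(v)$, minus 1 if $v\in N(t)$. The same relation holds for $o'(\pi v)$. Hence Lemma 4 gives
$$|a'(\pi v)-a(v)|\le\xi D,\qquad |o'(\pi v)-o(v)|\le\xi D,$$
where $\xi\le\rho/4$. Suppose that $\pi v$ receives $b\ge f(v)-3\rho D/4$ new neighbors in $W'$. By monotonicity of ψ, by (6), and since $\rho<\epsilon^2$, its similarity is at least
$$\psi\big(x(v)-\rho D,\ o(v)+\rho D\big)=\frac{x(v)-\rho D}{\sqrt{D(x(v)+o(v))}}\ge\epsilon-\frac\rho\epsilon=\epsilon-\eta .$$
Since $\rho D/4\ge1$, we obtain
$$b(\pi v)\le\max\{0,\ f(v)-\rho D/2\}.\tag{7}$$
The vertex $\pi v$ has $|W|-a'(\pi v)\ge f(v)-\xi D$ non-neighbors in $W'$, so the trial is not discarded.

Let $U_+=\{v\in U:f(v)>\rho D/2\}$. There are two cases.

*Case 1: $|U_+|\le\rho D$.* Only edges inside $U_+$ are counted twice in $\sum_{v\in U_+}f(v)$. Thus
$$\sum_{v\in U_+}f(v)\le|F|+\binom{|U_+|}2\le|F|+|U_+|\frac{\rho D}2 .$$
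By (7), the demands sum to at most $|F|$, so C1 suffices.

*Case 2: $|U_+|>\rho D$.* Now $|F|\ge\rho^2D^2/4$. Give each non-edge inside $W'$ with an end in $U'$ the weight that $p$ prescribes for the corresponding pair of classes. (A pair of classes with no edge of $H$ between them is given weight 0.) Call these weights $p'$.

For $v\in U$, the numbers $|W_j\setminus N[v]|$ and $|\pi W_j\setminus N[\pi v]|$ differ by at most $\gamma D$. Therefore
$$|\deg_{p'}(\pi v)-\deg_p(v)|\le\xi D .$$
The total weight of $p$ is obtained by summing these numbers over $v\in U$ and $j$, each multiplied by its class weight, and also by $1/2$ when $W_j\subseteq U$. The same holds for $p'$. So the two totals differ by at most $\xi D^2$. By Lemma 5, the total weight of $p'$ is then at most $|F|+\frac32\xi D^2$.

Multiply $p'$ by $1-\rho/2$. Each weighted degree drops by at most $\rho D/2$. By (7), the demand of $\pi v$ is now missed by at most $|\deg_p(v)-f(v)|+\xi D$. Raise weights at each deficient vertex until its demand is met, which is possible because the trial was not discarded. This adds weight at most $2\xi D^2$.

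The linear program in C2 therefore has value at most
$$\Big(1-\frac\rho2\Big)|F|+\frac72\xi D^2\le|F|-\frac{\rho^3D^2}{16}\le|F|-D .$$
Apart from the bounds on its variables, it has $|U'|\le D$ constraints. A basic solution thus has at most $D$ fractional coordinates, and rounding up uses at most $|F|$ edges. □

**Proof of Theorem 3.** Let $\alpha=\epsilon^2$. For $v\ne t$, write $x=d[t,v]$, $y=d[v]-x$, and $z=d[t]-x$. For a neighbor $v$ of $t$, the condition $\sigma(t,v)\ge\epsilon$ is equivalent to
$$x\ge T(y,z):=\frac{\alpha(y+z)+\sqrt{\alpha^2(y+z)^2+4\alpha(1-\alpha)yz}}{2(1-\alpha)} .$$
Both partial derivatives of $T$ lie in $[0,1/(1-\alpha)]$.

Try all values $K$ for the optimum, and return the cheapest feasible result. Inserting $K$ edges raises $x$ by at most $2K$ and lowers each of $y,z$ by at most $K$. So every vertex other than $t$ in the optimal ϵ-neighborhood satisfies, in $G$,
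$$x+cK\ge T(y,z),\qquad c=\lceil2+2/(1-\alpha)\rceil .$$

Choose $\mu-1$ vertices that satisfy this inequality, taking neighbors of $t$ first. At most $K$ of the chosen vertices are non-neighbors of $t$. Extend these non-neighbors to a set $S\subseteq V\setminus N[t]$ of size $\min\{cK,n-d[t]\}$, and join $t$ to $S$. Join each chosen vertex to all of $S$ and to $cK$ of its non-neighbors in $N(t)$, or to all of them if there are fewer.

For a chosen vertex, neither $y$ nor $z$ increases. Either $x$ increases by at least $cK$, or both $y$ and $z$ become zero. In both cases the vertex lies in the ϵ-neighborhood of $t$. The number of inserted edges is $O(\mu K)$. □

**Proof of Theorem 4.** For $\epsilon=1$, a vertex is similar to $t$ exactly when the two have the same closed neighborhood. For $u,v\ne t$, define their distance as $|(N[u]\,\triangle\,N[v])\setminus\{t\}|$.

For each $u_1\ne t$ and each $j$, take the $j$ vertices $u_1,\dots,u_j$ nearest to $u_1$. Put
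$$W'=\Big(N(t)\cup\bigcup_iN[u_i]\Big)\setminus\{t\},$$
and join $t$ and every $u_i$ to all of $W'$. This gives size at least $j+1$. Return the best trial within the budget, allowing the empty set.

For the analysis, define $W$, $U$, and $s$ as in the proof of Theorem 2, and let $p=|U|$. We may assume $p\ge20$, since otherwise the empty set is a 20-approximation. Every $u\in U$ has $N[u]\subseteq W\cup\{t\}$, and
$$M:=\sum_{u\in U}|W\setminus N[u]|\le2(k-s).$$

Choose $u_1\in U$ with $|W\setminus N[u_1]|\le M/p$. At least $p/2$ vertices $u\in U$ have $|W\setminus N[u]|\le2M/p$, and they lie within distance $3M/p$ of $u_1$. For $j=\lfloor\sqrt{p/20}\rfloor\le p/2$, all of $u_1,\dots,u_j$ therefore lie within that distance. Hence $|W'\setminus W|\le3jM/p$.

The target needs at most $s+3jM/p$ edges, and each $u_i$ needs at most $(3j+4)M/p$ more. The total is at most
$$s+10j^2M/p\le s+M/2\le k.$$
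This trial has size at least $\sqrt{p/20}$, while $\mathrm{OPT}=p+1\le n$. □
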